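# How Many Joint Newton–Raphson Iterations are Necessary for Penalized Semiparametric Estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng (2010) bounded the number $k^*$ of Newton–Raphson iterations that make a semiparametric estimate efficient, assuming an exact refit of the nuisance function at each iteration. We determine $k^*$ when the Euclidean and functional parameters are updated together, in conditionally parametric models with a smooth concave log-likelihood and a Sobolev penalty. Let $n^{-\psi}$ be the $L_2$ rate of the initial estimate and $n^{-r}$ the optimal nuisance rate.

(a) Under a curvature condition, we give matching upper and lower bounds on the worst-case error of every iterate. For fixed $\psi<1/4$, the resulting $k^*$ is unbounded as $r\downarrow1/4$, even for smooth initial estimates.

(b) Under the same condition and optimal smoothing, bounded but possibly rough initial estimates have a finite $k^*$ if and only if $\psi>1/2-r$.

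(c) In gamma regression with unknown shape, $k$ iterations from a consistent initial estimate of bounded Sobolev norm are efficient if and only if its $L_{2^k}$ error is $o_P(n^{-1/2^{k+1}})$. In this model, damping or extrapolation with bounded coefficients, followed by a full Newton step, cannot improve a worst-case error exponent that is below $1/2$.

## 1. Introduction

Many semiparametric regression models have a log-likelihood $\ell(X;\theta,\eta(Z))$, where $\theta\in\mathbb R^d$ is of interest and $\eta$ is an unknown function of a covariate $Z$. Under regularity conditions, an efficient estimate of $\theta$ is obtained by maximizing
$$L_n(\theta,\eta)=\mathbb P_n\ell(X;\theta,\eta(Z))-\tfrac12\lambda_n^2J^2(\eta),\tag{1}$$
where $J$ is a Sobolev seminorm (Mammen and van de Geer, 1997). The standard way to maximize (1) is the following. For generalized linear models with canonical link it is penalized iteratively reweighted least squares (Green and Silverman, 1994).

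*Joint Newton–Raphson (NR) Algorithm*

I. Take an initial estimate $(\widehat\theta^{(0)},\widehat\eta^{(0)})$.

II. Replace each term of the log-likelihood by its quadratic Taylor polynomial at the current estimate.

III. Maximize the resulting version of (1) over both parameters, and return to II.

Cheng (2010) asked how many iterations make $\widehat\theta^{(k)}$ efficient. He studied NR on the profile criterion, so one of his iterations contains a complete maximization over $\eta$. For an $n^\psi$-consistent start and $\lambda_n\asymp n^{-g}$, his Theorems 3 and 5 give the error exponent $2^k\psi$ when the Hessian is analytic. When it is a difference quotient, they require $\psi>1/2-g$ and give, for the early iterations, the exponent
$$R_1(\psi,g,k)=(1/2-g)+2^k(\psi+g-1/2).\tag{2}$$
He concluded that a slow nuisance rate makes extra iterations necessary. These theorems are upper bounds, however, and for that algorithm the dependence on $g$ can be removed (Remark 1). Does the nuisance rate really affect the count? And does the exponent $2^k\psi$ survive when the exact nuisance refit is dropped?

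We show that, for joint NR, the nuisance rate does matter and the exponent $2^k\psi$ fails. Under the conditions of Section 2 and the curvature condition N4, the exact worst-case exponent is
$$2\psi+(2^k-2)\kappa,$$
where $\kappa<\psi$ is given in (5) and is assumed positive. With optimal smoothing and bounded initial estimates, the threshold $\psi>1/2-g$ becomes necessary, and (2) becomes the exact exponent for the pair $(\theta,\eta)$. For gamma regression we also characterize the smooth initial estimates that yield efficiency in $k$ steps, and extend the lower bound to a class of accelerated schemes.

The mechanism is as follows. An NR step squares the error in $\eta$ pointwise, and the new error in $\theta$ is an integral of that square. An initial error concentrated on a small set therefore decays more slowly than its $L_2$ norm suggests. The penalty helps only when that set is narrower than the smoothing window.

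Earlier work gives sufficient conditions. Robinson (1988) and Cheng (2007) treat $k$-step estimates of a Euclidean parameter, Fan and Chen (1999) treat one-step local likelihood, and Andresen and Spokoiny (2015) treat alternating maximization. Bach (2010) and Marteau-Ferey, Bach and Rudi (2019) analyze Newton's method for penalized logistic-type losses in a neighborhood that shrinks with the penalty. The case $\chi=0$ of our Theorem 1 is a result of that kind. We know of no earlier matching lower bound for the joint iteration. Our lower bounds concern Newton-type iterations, not arbitrary estimators.

Section 2 states the assumptions. Section 3 determines $k^*$. Section 4 contains the results for gamma regression. Proofs are in the Appendix.

## 2. Preliminary

Let $X_1,\ldots,X_n$ be i.i.d., each containing a covariate $Z_i\in[0,1]^p$. Fix an integer $m>p/2$. Let $\mathcal H_m$ be the $L_2$ Sobolev space of order $m$ on $[0,1]^p$, and set
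$$J(\eta,\zeta)=\sum_{|\alpha|=m}\int\partial^\alpha\eta\,\partial^\alpha\zeta,\qquad J^2(\eta)=J(\eta,\eta).$$

We write $f=(\theta,\eta)$ and regard it as the function $z\mapsto(\theta,\eta(z))\in\mathbb R^{d+1}$. Subscripts $\theta$ and $t$ indicate the first $d$ coordinates and the last one, and $J$ acts on the last one. The true value is $f_0$. The symbols $\|\cdot\|$, $\|\cdot\|_n$ and $\|\cdot\|_{n,q}$ denote the norms of $L_2(P)$, $L_2(\mathbb P_n)$ and $L_q(\mathbb P_n)$. Let $\dot\ell_f$ and $H_f$ be the gradient and the negative Hessian of $(\theta,t)\mapsto\ell(X;\theta,t)$ at $f(Z)$. At $f_0$ they are written $\dot\ell_0$ and $H_0$. The letters $c,C$ denote positive constants that may change from line to line.

**N1.** The density of $Z$ is bounded away from zero and infinity, and $\eta_0\in\mathcal H_m$. Moreover $E(\dot\ell_0|Z)=0$ and $E(\dot\ell_0\dot\ell_0'|Z)=E(H_0|Z)\ge cI$.

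**N2.** The function $\ell(x;\cdot)$ is concave and $C^4$ on an open convex set. This set contains a compact convex set $\mathcal K$ whose interior contains every $f_0(z)$. On $\mathcal K$, the derivatives of orders two to four are bounded uniformly in $x$, and the negative Hessian is at least $cH_0(x)$.

**N3.** The least favorable direction $h(z)=E(H_{0,\theta t}|z)/E(H_{0,tt}|z)$ has components in $\mathcal H_m$. The smoothing parameter is nonrandom, with
$$\lambda_n\asymp n^{-g},\qquad 1/4<g\le r:=\frac m{2m+p}.$$

Let $\Pi(z)'=(I_d,-h(z))$. The efficient score is $\widetilde\ell_0=\Pi'\dot\ell_0$, and the efficient information is $\widetilde I_0=E(\Pi'H_0\Pi)\ge cI$. Two exponents will recur:
$$\gamma=1-\frac p{2m}=\frac{4r-1}{2r},\qquad \beta=\frac{pg}{2m}=(1-\gamma)g.$$
We have $\beta\le1/2-g<1/4$, and $\beta=1/2-g$ when $g=r$.

The next lemma is of a known type (Mammen and van de Geer, 1997; Cheng and Shang, 2015). A short proof is included for completeness.

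**Lemma 1.** *Under N1–N3, with probability tending to one, (1) has a unique maximizer $\widehat f=(\widehat\theta,\widehat\eta)$. It satisfies $\|\widehat f-f_0\|+\|\widehat f-f_0\|_n=O_P(n^{-g})$, $\|\widehat f-f_0\|_\infty=O_P(n^{-\gamma g})$, $J(\widehat\eta)=O_P(1)$ and*
$$\widehat\theta-\theta_0=\widetilde I_0^{-1}\mathbb P_n\widetilde\ell_0+O_P(\lambda_n^2).$$

We therefore call an estimate *efficient* if it equals $\widehat\theta+o_P(n^{-1/2})$.

Call $f$ *admissible* if $f(Z_i)\in\mathcal K$ for all $i$. Steps II–III send $f$ to the solution $N(f)\in\mathbb R^d\times\mathcal H_m$ of
$$B_f(N(f),v)=\mathbb P_n\{(H_ff+\dot\ell_f)'v\}\quad\text{for all }v\in\mathbb R^d\times\mathcal H_m,\tag{3}$$
where $B_f(u,v)=\mathbb P_n(u'H_fv)+\lambda_n^2J(u,v)$. Only the values $f(Z_i)$ enter (3), so $f$ need not be smooth. The joint NR iterates are $\widehat f^{(k)}=N(\widehat f^{(k-1)})$.

Throughout,
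$$0<\psi\le g,\qquad 0\le\chi<\psi,\qquad\chi\le\gamma g.\tag{4}$$
We consider two classes of initial estimates, each admissible with probability tending to one.

- The class $\mathcal I(\psi,\chi)$ requires $\|\widehat f^{(0)}-f_0\|_n=O_P(n^{-\psi})$ and $\|\widehat f^{(0)}-f_0\|_{n,\infty}=O_P(n^{-\chi})$. The case $\chi=0$ imposes only boundedness and the $L_2$ rate.
- The class $\mathcal S(\psi)$ of smooth initial estimates requires $\|\widehat f^{(0)}-f_0\|_n=O_P(n^{-\psi})$ and $J(\widehat\eta^{(0)})=O_P(1)$.

Interpolation gives $\mathcal S(\psi)\subset\mathcal I(\psi,\gamma\psi)$; see Section A.1. For either class, $k^*$ is the smallest $k\ge1$ such that $\widehat\theta^{(k)}$ is efficient for every initial estimate in the class. We set $k^*=\infty$ if there is no such $k$. The smallest integer exceeding $x$ is written $\widetilde{int}[x]$.

**Remark 1.** Condition G of Cheng (2010) bounds the third derivative of the normalized profile criterion near $\theta_0$. His difference quotient has step of order $n^{-1/2}$, so it is within $O_P(n^{-1/2})$ of the analytic Hessian. The errors of his iterates thus obey $x_k=O_P(x_{k-1}^2+n^{-1/2}x_{k-1})$, and $\widetilde{int}[\log_2\{1/(2\psi)\}]$ iterations suffice for every $g$. In particular, the eight iterations in his Table 3 can be reduced to two.

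## 3. The Minimal Number of Iterations

Define
$$\kappa=\max\{\chi,\psi-\beta\},\qquad r_k=2\psi+(2^k-2)\kappa.\tag{5}$$
For $\mathcal S(\psi)$ we take $\chi=\gamma\psi$, which gives $\kappa=\gamma\psi$.

**Theorem 1.** *Assume N1–N3 and fix $k\ge1$.*

*(i) If $\kappa>0$ and $\widehat f^{(0)}\in\mathcal I(\psi,\chi)$, then*
$$|\widehat\theta^{(k)}-\widehat\theta|=O_P(n^{-r_k}),\qquad\|\widehat f^{(k)}-\widehat f\|_n=O_P(n^{-\psi-(2^k-1)\kappa}).$$

*(ii) If $\|\widehat f^{(0)}-f_0\|_{n,\infty}=o_P(1)$, then*
$$|\widehat\theta^{(k)}-\widehat\theta|\le C\,\mathbb P_n|\widehat f^{(0)}-f_0|^{2^k}+O_P(\lambda_n^2).$$

A lower bound needs some curvature, since one step maximizes a quadratic likelihood. Let $\Xi(X)=-\frac12\partial_t^2\dot\ell(X;f_0(Z))$, and define
$$c_\eta(z)=\frac{E(\Xi_t|z)}{E(H_{0,tt}|z)},\qquad c_\theta(z)=E(\Pi'\Xi|z).$$
These functions measure how a squared error in $\eta$ passes into the next values of $\eta$ and $\theta$.

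**N4.** At some interior point $z_0$, both $c_\eta$ and $c_\theta$ are continuous and nonzero.

**Theorem 2.** *Assume N1–N4 and $\kappa>0$. For each $k\ge1$ there are an initial estimate in $\mathcal I(\psi,\chi)$ and a constant $c>0$ such that, with probability tending to one,*
$$|\widehat\theta^{(k)}-\widehat\theta|\ge cn^{-r_k},\qquad\|\widehat f^{(k)}-\widehat f\|_n\ge cn^{-\psi-(2^k-1)\kappa}.$$
*When $\chi=\gamma\psi$, this initial estimate belongs to $\mathcal S(\psi)$.*

**Corollary 1.** *Assume N1–N4. For $\mathcal I(\psi,\chi)$ and for $\mathcal S(\psi)$,*
$$k^*=\begin{cases}1,&\psi>1/4,\\[2pt]\widetilde{int}\left[\log_2\left(2+\dfrac{1-4\psi}{2\kappa}\right)\right],&\psi\le1/4,\ \kappa>0,\\[6pt]\infty,&\kappa=0.\end{cases}$$

Two cases show the role of the nuisance rate. For smooth initial estimates with $\psi\le1/4$,
$$k^*=\widetilde{int}\left[\log_2\left(2+\frac{r(1-4\psi)}{\psi(4r-1)}\right)\right].$$
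For fixed $\psi<1/4$, this grows like $\log_2\{1/(4r-1)\}$ as $r\downarrow1/4$, for instance along $p=2m-1\to\infty$.

For $\mathcal I(\psi,0)$ with $g=r$, the count is finite exactly when $\psi>1/2-g$. If also $\psi\le1/4$, then
$$k^*=\widetilde{int}\left[\log_2\frac{2g-1/2}{\psi+g-1/2}\right].$$
Here $\psi+(2^k-1)\kappa=R_1(\psi,g,k)$. So, for the pair $(\theta,\eta)$ under the joint iteration, neither the exponent (2) nor its threshold can be improved.

*Example 1: Logistic Partial Spline Model*

Let $Y$ be binary with success probability $\pi$, where $\operatorname{logit}\pi=\theta'W+\eta(Z)$. For simplicity, let $W$ be bounded and independent of $Z$, with nonsingular covariance matrix. Let $Z$, $\eta_0$ and $\lambda_n$ be as in N1 and N3. Write $E_z^*$ for conditional expectation given $Z=z$ after reweighting by $\pi(1-\pi)$. Then
$$h(z)=E_z^*W,\qquad c_\eta(z)=\tfrac12-E_z^*\pi,\qquad c_\theta(z)=-E\{\pi(1-\pi)|z\}\operatorname{Cov}_z^*(W,\pi).$$
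All three are smooth functions of $\eta_0(z)$, and N1–N3 hold. Since $\pi$ increases strictly with $\theta_0'W$, we have $\theta_0'c_\theta(z)<0$ whenever $\theta_0\ne0$. Hence N4 holds unless $\theta_0=0$ or $E_z^*\pi\equiv1/2$. Table 1 lists the resulting counts.

Table 1. *Values of $k^*$ for $m=2$ and $g=r$*

| | $\psi=2/9$ | $\psi=1/6$ | $\psi=1/9$ |
|---|---|---|---|
| $p=1$, $r=2/5$ | 2 / 2 | 2 / 3 | 3 / 5 |
| $p=2$, $r=1/3$ | 2 / 2 | 3 / $\infty$ | 3 / $\infty$ |
| $p=3$, $r=2/7$ | 2 / 4 | 3 / $\infty$ | 4 / $\infty$ |
| Profile bound of Remark 1 | 2 | 2 | 3 |

In each pair, the first entry is for $\mathcal S(\psi)$ and the second for $\mathcal I(\psi,0)$.

## 4. Gamma Regression with Unknown Shape

Theorem 2 uses a specially chosen initial estimate and the unmodified NR step. This section relaxes each restriction in a model where the step is nearly explicit.

Given $Z$, let $Y$ be gamma distributed with shape $\theta$ and rate $\eta(Z)$, so that
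$$\ell(X;\theta,t)=\theta\log t-tY+(\theta-1)\log Y-\log\Gamma(\theta).\tag{6}$$
Let $\theta_0>0$, and let $\eta_0\in\mathcal H_m$ be strictly positive. Take $Z$, $\mathcal K\subset(0,\infty)^2$ and $\lambda_n$ as in Section 2. The Hessian is negative definite and free of $Y$, and
$$h=-\eta_0/\theta_0,\qquad c_\eta=-1/\eta_0,\qquad c_\theta=-1/(2\eta_0^2).$$
Thus N1–N4 hold at every such true value.

### 4.1. Arbitrary Smooth Initial Estimates

**Theorem 3.** *In model (6), suppose that $\|\widehat f^{(0)}-f_0\|=o_P(1)$ and $J(\widehat\eta^{(0)})=O_P(1)$. For fixed $k\ge1$, the estimate $\widehat\theta^{(k)}$ is efficient if and only if*
$$\int|\widehat f^{(0)}(z)-f_0(z)|^{2^k}\,dz=o_P(n^{-1/2}).$$

For $k=1$ this is the familiar requirement of an $o_P(n^{-1/4})$ nuisance rate; see Newey (1994). Each further iteration halves the required exponent, but it also doubles the index of the norm.

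*Example 2: Initial Estimate from a Coarse Spline Fit*

Let $\eta_0(z)=1+|z-z_0|^a$, with $z_0$ interior and $a>m-p/2$ not an integer. Then $\eta_0\in\mathcal H_m$. Suppose that the initial estimate satisfies the assumptions of Theorem 3 and that $\widehat\eta^{(0)}$ is a spline of fixed degree on a uniform grid of mesh $w\asymp n^{-\psi/m}$. This is the mesh corresponding to approximation error $n^{-\psi}$ over $\mathcal H_m$.

For $u_0\in[0,1]^p$, the $L_{2^k}([0,1]^p)$ distance from $|u-u_0|^a$ to the polynomials of that degree is positive and continuous in $u_0$. Rescaling the grid cell that contains $z_0$ therefore gives
$$\int|\widehat\eta^{(0)}-\eta_0|^{2^k}\ge cn^{-\psi(2^ka+p)/m}.$$
As $a\downarrow m-p/2$, the exponent tends to the value of $r_k$ for $\mathcal S(\psi)$. So whenever $r_k<1/2$, there is a fixed true function at which no such initial estimate gives efficiency in $k$ steps, however its coefficients are chosen.

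### 4.2. Accelerated Iterations

Fix $A\ge1$. An *accelerated scheme* generates, for $j\ge1$,
$$\widehat f^{(j)}=N(\bar\theta_j,\bar\eta_j),\qquad\bar\eta_j=\sum_{i<j}a_{ji}\widehat\eta^{(i)},\qquad\sum_{i<j}|a_{ji}|\le A,\tag{7}$$
where each $(\bar\theta_j,\bar\eta_j)$ is admissible. The numbers $\bar\theta_j$ and $a_{ji}$ are otherwise unrestricted. They may depend on all the data and on $f_0$. This covers step halving, line searches over $[0,1]$, momentum and Anderson mixing with bounded coefficients, and additional updates of $\theta$ between steps. The reported estimate $\widehat\theta^{(j)}$ comes from a full NR step.

**Theorem 4.** *In model (6), there is a constant $B$, depending on $A$ and the model, with the following property. Let $1\le k=k_n\le\log_2\log n$, and suppose that*
$$\Delta_n:=n^{-r_k}(\log n)^{-B2^k}\ge n^{-1/2}.$$
*Then there is a nonrandom initial value in $\mathcal I(\psi,\chi)$ such that, with probability tending to one, all schemes (7) simultaneously satisfy*
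$$\widehat\theta-\widehat\theta^{(j)}\ge\Delta_n,\qquad j=1,\ldots,k.$$
*When $\chi=\gamma\psi$, this initial value belongs to $\mathcal S(\psi)$.*

If $\kappa>0$, the theorem applies to every fixed $k$ with $r_k<1/2$. Acceleration therefore saves no iteration over Corollary 1, except possibly one in the boundary case $r_{k^*-1}=1/2$.

If $\kappa=0$, then $r_k=2\psi<1/2$, and the theorem applies while $2^k\le c\log n/\log\log n$. At or below the threshold $\psi=\beta$, every accelerated scheme thus needs at least $(1-o(1))\log_2\log n$ iterations in the worst case over $\mathcal I(\psi,0)$.

The proof rests on the fact that, locally, the update of $\eta$ is Schulz's (1933) quadratic iteration for a reciprocal. Pan and Schreiber (1991) related that iteration to Chebyshev polynomials. We combine a locality estimate with the extremal polynomial argument familiar from lower bounds for linear iterations (Nemirovsky and Yudin, 1983).

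## APPENDIX

### A.1. Useful Lemmas

Write $\lambda=\lambda_n$, $b=\lambda^{1/m}$ and $\nu=b^p\asymp n^{-2\beta}$. Thus $b$ is the width of the smoothing window and $\nu$ is its volume. By N3,
$$(n\nu)^{-1/2}=O(\lambda),\qquad n\nu^2\to\infty,\qquad\lambda\nu^{-1/2}\asymp n^{-\gamma g}.\tag{A.1}$$
As in Cheng and Shang (2015), we use a norm that includes the penalty, $\|u\|_\lambda^2=\|u\|^2+\lambda^2J^2(u)$. A function $\zeta\in\mathcal H_m$ is identified with $(0,\zeta)$.

The Sobolev embedding and interpolation inequalities (Adams and Fournier, 2003, Chapters 4–5) give
$$a^{|\alpha|}\|\partial^\alpha\zeta\|+a^{p/2}\|\zeta\|_\infty\le C\{\|\zeta\|+a^mJ(\zeta)\},\qquad0<a\le1,\ |\alpha|\le m.\tag{A.2}$$
In particular, $\|u\|_\infty\le C\nu^{-1/2}\|u\|_\lambda$. Since $m>p/2$, the space $\mathcal H_m$ is a Banach algebra and is closed under composition with smooth functions.

All inequalities below hold on events of probability tending to one. In the lemmas, these events and the stochastic order terms are uniform in the admissible $f$, the test functions and the weights.

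**Lemma A.1.** *For a fixed square integrable vector $a(X)$ and a fixed bounded matrix $M(X)$,*
$$|(\mathbb P_n-P)a'v|\le O_P(\lambda)\|v\|_\lambda,\qquad|(\mathbb P_n-P)u'Mv|\le o_P(1)\|u\|_\lambda\|v\|_\lambda.$$

*Proof.* It suffices to treat scalar functions. By (A.2), evaluation at $z$ has a representer $K_z$ with $\|K_z\|_\lambda^2\le C/\nu$. The element $(\mathbb P_n-P)aK_Z$ has mean squared norm at most $C/(n\nu)$. The operator $(\mathbb P_n-P)MK_Z\otimes K_Z$ has mean squared Hilbert–Schmidt norm at most $C/(n\nu^2)$. Now apply (A.1). $\Box$

With N1–N2, the lemma yields
$$\big|\|u\|_n^2-\|u\|^2\big|\le o_P(1)\|u\|_\lambda^2,\qquad\|u\|_n\le2\|u\|_\lambda,\qquad B_f(u,u)\ge c\|u\|_\lambda^2.\tag{A.3}$$
Hence (3) has a unique solution for every admissible $f$. Also, an initial estimate in $\mathcal S(\psi)$ has $L_2(P)$ error $O_P(n^{-\psi})$. Taking $a=n^{-\psi/m}$ in (A.2) then shows that it lies in $\mathcal I(\psi,\gamma\psi)$.

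The next lemma says that the smoother acts locally. For univariate splines this property is classical (Nychka, 1995). Our proof uses exponential weights in the manner of Combes and Thomas (1973). Fix a smooth $\Phi\ge0$ with $\Phi(x)=0$ for $x\le1$ and $\Phi(x)=x$ for $x\ge2$. For $z_1\in[0,1]^p$ and $0\le R\le1$, define the weight
$$\rho_{z_1,R}(z)=\exp\{-\epsilon_0\Phi((|z-z_1|-R)/b)\}.$$

**Lemma A.2.** *For a sufficiently small constant $\epsilon_0>0$, every weight $\rho=\rho_{z_1,R}$ satisfies $\|\rho\|_n\asymp(R+b)^{p/2}$. Moreover, suppose that $\zeta\in\mathcal H_m$ solves*
$$B_f(\zeta,v)=\mathbb P_n(sv)+\Lambda(v)\quad\text{for all }v\in\mathcal H_m,$$
*where $|\Lambda(v)|\le M\|v\|_\lambda$. Then*
$$\nu^{1/2}|\zeta(z_1)|+\|\rho\zeta\|_\lambda\le C(\|\rho s\|_n+M).$$

*Proof.* The weight equals one on $|z-z_1|\le R+b$. The chain rule therefore gives
$$|\partial^\alpha\rho^{\pm1}|\le C\epsilon_0b^{-|\alpha|}\rho^{\pm1},\qquad1\le|\alpha|\le m.$$
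Thus $\|\rho\|_\lambda\asymp\|\rho\|\asymp(R+b)^{p/2}$, and (A.3) proves the first claim.

Put $y=\rho\zeta$. For $|\alpha|=m$, Leibniz's rule and (A.2) give
$$\partial^\alpha(\rho^{\pm1}y)=\rho^{\pm1}(\partial^\alpha y+D_\pm),\qquad\lambda\|D_\pm\|\le C\epsilon_0\|y\|_\lambda.$$
It follows that $\|\rho y\|_\lambda\le C\|y\|_\lambda$ and $\lambda^2|J(\rho^{-1}y,\rho y)-J^2(y)|\le C\epsilon_0\|y\|_\lambda^2$.

Take $v=\rho y$ in the equation. The left side is at least $B_f(y,y)-C\epsilon_0\|y\|_\lambda^2$, which exceeds $c\|y\|_\lambda^2$ for small $\epsilon_0$. The right side is at most $C(\|\rho s\|_n+M)\|y\|_\lambda$. This bounds $\|y\|_\lambda$, and (A.2) then bounds $\zeta(z_1)=y(z_1)$. $\Box$

The remaining lemmas use Lemma 1, whose proof needs only Lemma A.1. For admissible $f$, put $e=f-\widehat f$ and $e^+=N(f)-\widehat f$. Subtracting the first-order condition for $\widehat f$ from (3) gives
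$$B_f(e^+,v)=\mathbb P_n(s'v),\qquad s=\dot\ell_f-\dot\ell_{\widehat f}+H_fe.\tag{A.4}$$
Let $\ell_0^{(3)}$ be the third derivative at $f_0$. At each observation, Taylor's formula gives
$$|s|\le C|e|^2,\qquad\big|s+\tfrac12\ell_0^{(3)}[e,e]\big|\le C\{\|e\|_{n,\infty}+o_P(1)\}|e|^2.\tag{A.5}$$

**Lemma A.3.** *Let $\mu=\min\{\|e\|_{n,\infty},\nu^{-1/2}\|e\|_n\}$. For $2\le q\le\infty$,*
$$\|e^+\|_\lambda\le C\mu\|e\|_n,\qquad\|e^+\|_\infty\le C\mu^2,\qquad\|e^+\|_{n,q}\le C\|e\|_{n,2q}^2,\tag{A.6}$$
$$|\widetilde I_0e_\theta^+-\mathbb P_n\Pi's|\le\{C\mu+o_P(1)\}\|e\|_n^2.\tag{A.7}$$

*Proof.* Consider the linear map that sends an arbitrary $s$ to the solution $u$ of $B_f(u,v)=\mathbb P_n(s'v)$. Taking $v=u$ gives
$$\|u\|_\lambda\le C\min\{\|s\|_n,\ \nu^{-1/2}\mathbb P_n|s|\}.$$
In particular, $\|u\|_\infty\le C\nu^{-1}\mathbb P_n|s|$ and $|u_\theta|\le C\|s\|_{n,\infty}$.

The component $u_t$ solves the equation of Lemma A.2 with source $s_t-H_{f,t\theta}u_\theta$ and $\Lambda=0$. Applying that lemma with $R=0$ at every $z_1$ gives $\|u\|_\infty\le C\|s\|_{n,\infty}$. The map is thus bounded on $L_2(\mathbb P_n)$ and $L_\infty(\mathbb P_n)$. By the Riesz–Thorin theorem it is bounded on $L_q(\mathbb P_n)$. Substituting $|s|\le C|e|^2$ proves (A.6).

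For (A.7), take the columns of $\Pi$ as test functions in (A.4). The last column of $E(\Pi'H_0|Z)$ vanishes, so $P(\Pi'H_0e^+)=\widetilde I_0e_\theta^+$. Dropping the penalty, replacing $H_f$ by $H_0$ and then replacing $\mathbb P_n$ by $P$ changes the left side of (A.4) by at most
$$\{O_P(\lambda)+C\|f-f_0\|_n\}\|e^+\|_\lambda\le\{O_P(\lambda)+C\|e\|_n\}\,C\mu\|e\|_n.$$
Finally, $\lambda\mu\le\lambda\nu^{-1/2}\|e\|_n=o(1)\|e\|_n$. $\Box$

Now consider model (6), and write $N(\theta,\eta)=(\theta_+,\eta_+)$. Let $G(\theta)=\log\theta-\Gamma'(\theta)/\Gamma(\theta)$. The classical formula
$$G(\theta)=\int_0^\infty\{(1-e^{-u})^{-1}-u^{-1}\}e^{-\theta u}\,du$$
shows that $G'<0<G''$. We have
$$\dot\ell_f=\begin{pmatrix}\log(\eta Y/\theta)+G(\theta)\\\theta/\eta-Y\end{pmatrix},\qquad H_f=\begin{pmatrix}1/\theta-G'(\theta)&-1/\eta\\-1/\eta&\theta/\eta^2\end{pmatrix}.$$
For $v\in\mathcal H_m$, equation (3) can therefore be written as
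$$\mathbb P_n\Big[\frac\theta{\eta^2}\{\eta_+-\eta_0Q(\eta/\eta_0)\}v\Big]+\lambda^2J(\eta_+,v)=\mathbb P_n\{(\theta_0/\eta_0-Y)v\},\tag{A.8}$$
where
$$Q(x)=(1+\theta_+/\theta)x-(\theta_0/\theta)x^2.$$
By Lemma A.1, the right side of (A.8) is at most $O_P(\lambda)\|v\|_\lambda$ in absolute value. By (A.6), $\|N(f)\|_\lambda\le C$, so the coefficients of $Q$ are bounded.

**Lemma A.4.** *In model (6), let $\epsilon_n\to0$. Every admissible $f$ with $\|\eta-\xi\eta_0\|_{n,\infty}\le\epsilon_n$ for some real $\xi$ satisfies*
$$\widehat\theta-\theta_+\ge c\|f-\widehat f\|_n^2.$$

*Proof.* First suppose that $|\theta-\theta_0|+|\xi-1|\le\epsilon$, for a small constant $\epsilon$. Then $\|e\|_{n,\infty}\le C\epsilon$. Since $\Pi=(1,\eta_0/\theta_0)'$, (A.5) gives
$$\Pi's=-\tfrac12\{(e_t/\eta_0-e_\theta/\theta_0)^2+G''(\theta_0)e_\theta^2\}+O(\epsilon|e|^2).$$
The form in braces is uniformly positive definite. For small $\epsilon$, the claim follows from (A.7).

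Fix this $\epsilon$, and suppose instead that $|\theta-\theta_0|+|\xi-1|>\epsilon$. Admissibility keeps $\theta$ and $\xi$ in a compact subset of $(0,\infty)$. Take $v=(1,\xi\eta_0/\theta)$ in (3). Then $H_fv=(-G'(\theta),0)'+o(1)$ at every observation, and the penalty term is $O(\lambda)$. Put $x=\xi\theta_0/\theta$. The law of large numbers for $\eta_0(Z)Y$ and its logarithm gives
$$-G'(\theta)(\theta_+-\theta)=\log x+1-x+G(\theta)-G(\theta_0)+o_P(1).$$
Equivalently,
$$G'(\theta)(\theta_+-\theta_0)=\{x-1-\log x\}+\{G(\theta_0)-G(\theta)-G'(\theta)(\theta_0-\theta)\}+o_P(1).$$
Both braces are nonnegative, and they vanish together only at $(\theta,\xi)=(\theta_0,1)$. By compactness, $\theta_0-\theta_+\ge c$. The claim follows because $\widehat\theta$ is consistent and $\|f-\widehat f\|_n\le C$. $\Box$

### A.2. Proof of Lemma 1

On the ball $\|u\|_\lambda\le\lambda\log n$, the function $f_0+u$ is admissible by (A.1)–(A.2). There $L_n$ is continuous and strongly concave, and Lemma A.1 and (A.3) give
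$$L_n(f_0+u)-L_n(f_0)\le O_P(\lambda)\|u\|_\lambda-c\|u\|_\lambda^2.$$
The maximizer over the ball therefore exists and has $\|u\|_\lambda=O_P(\lambda)$. It is interior, so by concavity it is the unique global maximizer. The stated norm bounds follow.

Testing the first-order condition against the columns of $\Pi$ gives $\mathbb P_n\Pi'\dot\ell_{\widehat f}=O_P(\lambda^2)$. By Taylor's formula and Lemma A.1, the left side equals
$$\mathbb P_n\widetilde\ell_0-\mathbb P_n\Pi'H_0u+O(\|u\|_n^2)=\mathbb P_n\widetilde\ell_0-\widetilde I_0u_\theta+O_P(\lambda^2).\qquad\Box$$

### A.3. Proof of Theorem 1

Let $e_j=\widehat f^{(j)}-\widehat f$, and let $\mu_j$ be the corresponding quantity in Lemma A.3. In part (i), Lemma 1 and (4) give $\|e_0\|_n=O_P(n^{-\psi})$ and $\mu_0=O_P(n^{-\kappa})$. In part (ii), $\mu_0=o_P(1)$. By (A.6),
$$\mu_{j+1}\le\|e_{j+1}\|_\infty\le C\mu_j^2,\qquad\|e_{j+1}\|_n\le C\mu_j\|e_j\|_n.\tag{A.9}$$
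In both parts the iterates are thus admissible, and (A.5) and (A.7) give
$$|\widehat\theta^{(k)}-\widehat\theta|\le C\|e_{k-1}\|_n^2.$$

For (i), iterating (A.9) gives $\mu_j=O_P(n^{-2^j\kappa})$ and $\|e_j\|_n=O_P(n^{-\psi-(2^j-1)\kappa})$.

For (ii), apply the last bound of (A.6) with $q=2,4,\ldots,2^{k-1}$ to get $\|e_{k-1}\|_n^2\le C\mathbb P_n|e_0|^{2^k}$. Lemma 1 gives $\mathbb P_n|\widehat f-f_0|^{2^k}=O_P(\lambda^2)$, which completes the proof. $\Box$

### A.4. Proof of Theorem 2

Fix a smooth $\varphi$ with $0\le\varphi\le1$, supported in the unit ball and equal to one on the ball of radius $1/2$. For a constant $L\ge1$, set
$$\delta=n^{-\kappa},\qquad w=Ln^{-2(\psi-\kappa)/p},\qquad u_0(z)=\delta\varphi((z-z_0)/w).$$
Since $\kappa<\psi$, we have $w\to0$. Since $\psi-\kappa\le\beta$, we have $b/w\le C/L$.

Take $\widehat f^{(0)}=\widehat f+u_0$. By Lemma 1 it belongs to $\mathcal I(\psi,\chi)$. If $\chi=\gamma\psi$, then $J(u_0)\asymp\delta w^{p/2-m}=O(1)$, so it also belongs to $\mathcal S(\psi)$.

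Define $u_{j+1}=c_\eta(z_0)u_j^2$ and $A_j=\|u_j\|$. In the rest of this proof, constants may depend on $k$ but not on $L$. The symbol $\varepsilon$ denotes any quantity of size at most $CL^{-m}+o_P(1)$. Scaling and (A.9) give, for $j\le k$,
$$A_j\asymp\delta^{2^j}w^{p/2},\qquad\lambda J(u_j)\le CL^{-m}A_j,\qquad\|e_j\|_\infty\le C\delta^{2^j},\qquad\|e_j\|_n\le CA_j.$$
We prove by induction that
$$\|e_j-u_j\|_n\le\varepsilon A_j.\tag{A.10}$$

This is trivial for $j=0$. Assume it for some $j<k$. By (A.5), the source in (A.4) is $s=\Xi u_j^2+s_1$, where
$$|s_1|\le C|e_j-u_j|(|e_j|+|u_j|)+o_P(1)|e_j|^2.$$
Hence $\|s_1\|_n\le\varepsilon A_{j+1}$ and $\mathbb P_n|s_1|\le\varepsilon A_j^2$. Let $f=\widehat f^{(j)}$, and let $H_{f,\cdot t}$ be the last column of $H_f$. Then
$$\begin{aligned}B_f(e_{j+1}-u_{j+1},v)={}&\mathbb P_n\big[u_j^2\{\Xi-c_\eta(z_0)H_{0,\cdot t}\}'v\big]+\mathbb P_n(s_1'v)\\&-\mathbb P_n\big[u_{j+1}(H_{f,\cdot t}-H_{0,\cdot t})'v\big]-\lambda^2J(u_{j+1},v).\end{aligned}$$
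Each of the last three terms is at most $\varepsilon A_{j+1}\|v\|_\lambda$ in absolute value.

In the first term, Lemma A.1 replaces $\mathbb P_n$ by $P$ at a cost of $o_P(A_{j+1})\|v\|_\lambda$. The part involving $v_t$ then contains the factor $c_\eta(z)-c_\eta(z_0)$, which tends to zero on the support of $u_j$. The part involving $v_\theta$ is at most $CA_j^2|v_\theta|\le Cw^{p/2}A_{j+1}\|v\|_\lambda$. So the first term obeys the same bound as the others. Taking $v=e_{j+1}-u_{j+1}$ and using (A.3) proves (A.10) for $j+1$.

Finally, (A.7), the bound on $\mathbb P_n|s_1|$, Lemma A.1 and the continuity of $c_\theta$ give
$$\widetilde I_0(\widehat\theta^{(k)}-\widehat\theta)=\mathbb P_n(\Pi'\Xi u_{k-1}^2)+\varepsilon A_{k-1}^2=\{c_\theta(z_0)+\varepsilon\}A_{k-1}^2.$$
Choose $L$ large. Since $A_{k-1}^2\ge cn^{-r_k}$ and $A_k\ge cn^{-\psi-(2^k-1)\kappa}$, this display and (A.10) give the two lower bounds. $\Box$

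### A.5. Proof of Corollary 1

If $\kappa>0$, Theorems 1 and 2 show that $k^*$ is the first $k\ge1$ with $r_k>1/2$. This gives the first two cases, because $\psi>1/4$ implies $\kappa>0$.

If $\kappa=0$, then $\chi=0$ and $\psi\le\beta$. Given $k$, choose $\psi'\in(\beta,g)$ with $2\beta+2^k(\psi'-\beta)<1/2$. Theorem 2 supplies an initial estimate in $\mathcal I(\psi',0)\subset\mathcal I(\psi,0)$ for which $\widehat\theta^{(k)}$ is not efficient. $\Box$

### A.6. Proof of Theorem 3

Let $d_j=\widehat f^{(j)}-f_0$. By (A.2) and (A.9), $\|d_j\|_\infty=o_P(1)$ for each fixed $j$.

*Sufficiency.* The $2^{k-1}$th power of each component of $d_0$ has Sobolev norm $O_P(1)$. So (A.3) gives $\mathbb P_n|d_0|^{2^k}\le CP|d_0|^{2^k}+O_P(\lambda^2)$. Since $\lambda^2=o(n^{-1/2})$, Theorem 1(ii) gives efficiency.

*Necessity.* Consider the step from $(\theta,\eta)=\widehat f^{(j)}$, and assume $J(\eta)=O_P(1)$. Then $J(\eta_0Q(\eta/\eta_0))=O_P(1)$. By (A.8) and (A.3), the function $\zeta=\eta_+-\eta_0Q(\eta/\eta_0)$ satisfies $\|\zeta\|_\lambda=O_P(\lambda)$. Hence $J(\eta_+)=O_P(1)$, and the assumption holds at every step by induction.

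Put $x=\theta-\theta_0$ and $y=\eta/\eta_0-1$, and define $x_+,y_+$ in the same way. Expanding $Q$ gives the identity
$$\theta(y_+-\zeta/\eta_0)=x_++(x+x_+)y-\theta_0y^2.$$
Therefore $y^2\le C(|y_+|+|x_+|+x^2+|\zeta|)$. Lemma A.4 with $\xi=1$ gives $x^2\le C(|x_+|+|\widehat\theta-\theta_0|)$. Together, these yield the pointwise bound
$$|d_j|^2\le C(|d_{j+1}|+\omega_j),\qquad\omega_j=|\zeta|+|\widehat\theta-\theta_0|.$$
Here $\|\omega_j\|=O_P(\lambda)$ and $\|\omega_j\|_\infty=o_P(1)$.

For $j=0,\ldots,k-2$, raise this bound to the power $2^{k-j-1}\ge2$ and integrate. Then use (A.3), Lemma 1 and Lemma A.4 to obtain
$$\begin{aligned}P|d_0|^{2^k}&\le C\|d_{k-1}\|^2+O_P(\lambda^2)\\&\le C\|e_{k-1}\|_n^2+O_P(\lambda^2)\le C(\widehat\theta-\widehat\theta^{(k)})+O_P(\lambda^2).\end{aligned}$$
This proves necessity. $\Box$

### A.7. Proof of Theorem 4

*Step 1: the initial value.* Let $D=2^{k-1}\le\log n$, and set
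$$\delta=2n^{-\kappa}(\log n)^{-B},\qquad w=n^{-2(\psi-\kappa)/p}\log^2n,\qquad x_l=1+\delta\cos(l\pi/D),\quad0\le l\le D.$$
Then $w\ge cb\log^2n$, and $w$ tends to zero at a polynomial rate. Choose $D+1$ disjoint balls of radius $w$ inside $[0,1]^p$, with centers $z_l$. With $\varphi$ as in Section A.4, take
$$\widehat\theta^{(0)}=\theta_0,\qquad\widehat\eta^{(0)}(z)=\eta_0(z)\Big\{1+\sum_{l=0}^D(x_l-1)\varphi((z-z_l)/w)\Big\}.$$
If $B\ge p+1$, then $(D+1)\delta^2w^p=O(n^{-2\psi})$, so this value lies in $\mathcal I(\psi,\chi)$. When $\chi=\gamma\psi$, we also have $(D+1)\delta^2w^{p-2m}=O(1)$. The algebra property then places it in $\mathcal S(\psi)$.

*Step 2: the iterates follow polynomials.* Let $Q_j$ be the quadratic in (A.8) at the $j$th step of a scheme (7). Define
$$U_0(x)=x,\qquad\bar U_j=\sum_{i<j}a_{ji}U_i,\qquad U_j=Q_j\circ\bar U_j.$$
For $j\le k$, the polynomial $\bar U_j$ has degree at most $D$ and satisfies $\bar U_j(0)=0$.

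We claim that there is a constant $C_1\ge2A$, independent of $B$ and $k$, with the following property. Suppose that a weight $\rho$ and numbers $x$ and $M\ge\lambda\log n$ satisfy
$$\|\rho(\widehat\eta^{(0)}-x\eta_0)\|_n\le M,\qquad C_1^kM\le\|\rho\|_n.$$
Then, for $1\le j\le k$,
$$\|\rho\{\bar\eta_j-\bar U_j(x)\eta_0\}\|_n\le C_1^jM,\qquad\|\rho\{\widehat\eta^{(j)}-U_j(x)\eta_0\}\|_\lambda\le C_1^jM.\tag{A.11}$$

Assume (A.11) for the indices below $j$, and put $\xi=\bar U_j(x)$. By (7) and (A.3),
$$\|\rho(\bar\eta_j-\xi\eta_0)\|_n\le2AC_1^{j-1}M\le\|\rho\|_n.$$
This is the first bound. Since $\bar\eta_j$ is bounded at the observations and $\eta_0\ge c$, it also gives $|\xi|\le C$, with $C$ independent of $C_1$.

By (A.8), the function $\widehat\eta^{(j)}-Q_j(\xi)\eta_0$ solves the equation of Lemma A.2 with
$$s=\frac{\bar\theta_j\eta_0}{\bar\eta_j^2}\{Q_j(\bar\eta_j/\eta_0)-Q_j(\xi)\},\qquad\Lambda(v)=\mathbb P_n\{(\theta_0/\eta_0-Y)v\}-\lambda^2Q_j(\xi)J(\eta_0,v).$$
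We have $|s|\le C|\bar\eta_j-\xi\eta_0|$ and $|\Lambda(v)|\le CM\|v\|_\lambda$. Lemma A.2 thus bounds the second norm in (A.11) by $C(2AC_1^{j-1}+1)M$. This is at most $C_1^jM$ for large $C_1$, which proves the claim.

*Step 3: the error in $\theta$ controls the error in $\eta$.* Fix $B>\max\{p+1,\log_2C_1\}$. Since $C_1^k\le(\log n)^{\log_2C_1}$, (A.1) gives
$$C_1^k(\delta+\lambda\nu^{-1/2}\log n)\to0.$$
Apply (A.11) with $x=1$, $M=C\delta\nu^{1/2}+\lambda\log n$ and $\rho=\rho_{z,0}$, for every $z$. By (A.2) and (7),
$$\max_{j\le k}\|\bar\eta_j-\bar U_j(1)\eta_0\|_\infty\le CC_1^k(\delta+\lambda\nu^{-1/2}\log n)\to0.$$
Lemma A.4 therefore applies to every step, and
$$\widehat\theta-\widehat\theta^{(j)}\ge c\|\bar\eta_j-\widehat\eta\|_n^2,\qquad j\le k.\tag{A.12}$$

*Step 4: some ball retains a large error.* We use the extremal property of the Chebyshev polynomial $T_D$ (Rivlin, 1990). Every polynomial $V$ of degree at most $D$ satisfies
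$$|V(y)|\le|T_D(y)|\max_l|V(\cos(l\pi/D))|\le(2|y|)^D\max_l|V(\cos(l\pi/D))|,\qquad|y|\ge1.$$
Take $V(y)=1-\bar U_j(1+\delta y)$, for which $V(-1/\delta)=1$. Then some $l$ satisfies
$$|1-\bar U_j(x_l)|\ge(\delta/2)^D.$$

For this $l$, let $\rho=\rho_{z_l,w/4}$. On $|z-z_l|\le w/2$ we have $\widehat\eta^{(0)}=x_l\eta_0$, and elsewhere $\rho\le\exp(-c\log^2n)$. So (A.11) applies with $x=x_l$ and $M=\lambda\log n$. Using $\rho\le1$, $\|\rho\|_n\ge cw^{p/2}$ and Lemma 1, we get
$$\|\bar\eta_j-\widehat\eta\|_n\ge c(\delta/2)^Dw^{p/2}-2C_1^k\lambda\log n=c\Delta_n^{1/2}\log^pn-2C_1^k\lambda\log n.$$
The last term is $o(n^{-1/4})$ because $g>1/4$, whereas $\Delta_n^{1/2}\ge n^{-1/4}$. Substituting in (A.12) gives $\widehat\theta-\widehat\theta^{(j)}\ge\Delta_n$ for large $n$. None of the events used depends on the scheme. $\Box$
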